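\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}
\usepackage{cite}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\mathcal{H}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\smin}{\underline{\sigma}}
\newcommand{\smax}{\overline{\sigma}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Moderate deviations for Expected Shortfall]{Necessary and sufficient conditions for moderate deviations of importance sampling estimators of Expected Shortfall}
\author{Claude}
\date{Autonomous unpublished manuscript}

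\begin{abstract}
We determine exactly when the importance sampling estimator of Expected Shortfall satisfies the moderate deviation principle with the rate function predicted by Gaussian asymptotics. The loss need not have a density, its quantile need not be unique, the weights need not have finite variance, and the scale is any monotone moderate deviation scale. If the weights have an exponential moment near the quantile, the criterion reduces on regular scales to Ledoux's criterion for the influence function. In general it does not: the estimator can satisfy the principle on every scale while its linearization has polynomial tails. The result extends and corrects a theorem of Nyquist (arXiv:1306.6588). We also show that, after a truncation of the weights, a second moment gives the principle on every scale.
\end{abstract}

\maketitle

\section{Introduction}
Expected Shortfall at a small level is determined by outcomes that a standard Monte Carlo sample rarely contains. It is therefore often computed by importance sampling: losses are drawn from another distribution, each is weighted by a likelihood ratio, and the risk measure is evaluated at the weighted empirical measure. The error is usually assessed by a Gaussian approximation. The moderate deviation principle says that this approximation remains correct, on the logarithmic scale, when the confidence level tends to one with the sample size. In this paper we identify the sampling algorithms and the scales for which this is so.

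Central limit theorems for the estimator are proved in \cite{HultSvensson,SunHong}. For standard Monte Carlo, asymptotic normality is known not to require a positive density \cite{ZwingmannHolzmann}, and a moderate deviation principle is due to Gao and Wang \cite{GaoWang}. The work closest to ours is that of Nyquist \cite{Nyquist}, who treats importance sampling by combining results for empirical processes \cite{Ledoux,Wu} with the delta method of \cite{GaoZhao}. His Theorem 4.3 assumes a continuous positive density throughout the tail, exponential moments of all orders for the weights, second moments for the loss and the weighted loss, two conditions on the decay of the density, and a growth condition on the scale. As stated, that theorem fails for Pareto losses; see Remark \ref{rem:pareto}. (All our references to \cite{Nyquist} concern the 2013 arXiv version. We have not compared its hypotheses with those of the journal version.)

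The main result of this paper, Theorem \ref{thm:main}, replaces these hypotheses by three conditions that together are necessary and sufficient. The only standing moment assumption is the one that makes Expected Shortfall finite. The first condition is that the influence function has finite variance. The second concerns the weights close to the quantile and controls underestimation. The third is a tail condition that controls overestimation, and it is the only one that involves the scale. Under the assumptions of \cite{Nyquist} the first two hold and the third becomes Ledoux's tail condition (Corollary \ref{cor:ledoux}). Without them the estimator can behave much better than its linearization, and the principle can hold or fail according to how the algorithm samples \emph{below} the quantile (Example \ref{ex:poly}). Finally, Theorem \ref{thm:trunc} shows that with truncated weights the conclusion stated in \cite{Nyquist} holds on every scale, under a single second moment condition implied by the hypotheses made there.

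For sums of independent and identically distributed variables, necessary and sufficient conditions go back to Ledoux \cite{Ledoux} and to Eichelsbacher and L\"owe \cite{EichelsbacherLowe}. The separation of moderate from large summands used below comes from that theory. We also use the formula of Rockafellar and Uryasev \cite{RU}, applied to importance sampling in \cite{SunHong}, which exhibits the estimator as the optimal value of a sample average approximation. The first order behavior of such values is a minimum over the set of true minimizers \cite{Shapiro}. Gao and Yiu \cite{GaoYiu} obtain moderate deviations for them by the delta method, under sufficient conditions of Lipschitz type. The delta method starts from moderate deviations of the linear statistics, so it cannot cover Example \ref{ex:poly}. Truncation of importance weights was studied by Ionides \cite{Ionides}. For standard Monte Carlo, Bartl and Eckstein \cite{BartlEckstein} show that the plug-in estimator of Expected Shortfall concentrates poorly under heavy tails, and they construct a robust alternative with non-asymptotic guarantees.

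Section \ref{sec:prelim} fixes the notation and states the known results that we use. Section \ref{sec:emp} treats a truncated weighted empirical process. The results on Expected Shortfall are in Section \ref{sec:ES}, and the proofs of four lemmas stated there are given in Section \ref{sec:aux}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
Let $(X,W),(X_1,W_1),(X_2,W_2),\dots$ be independent with common law $\nu$ on $\R\times[0,\infty)$. Here $X$ is the simulated loss and $W$ its weight. The loss distribution is $\mu(A)=\E[W\ind\{X\in A\}]$. The setting of \cite{Nyquist} is $W=w(X)$, with $w$ the likelihood ratio; ours also allows the weight to depend on underlying risk factors. We fix a level $p$ and assume throughout that
\[
0<p<\mu(\R)\le1,\qquad \E[WX^+]<\infty .
\]
Measurable functions of $(X,W)$ are identified with random variables, and $\norm{\cdot}$ is the norm of $L_2=L_2(\nu)$.

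Let $\{\lambda_n\}$ be positive and non-decreasing, with $\lambda_n\to\infty$ and $b_n=\sqrt n/\lambda_n\to\infty$. Note that
\begin{equation}\label{eq:scale}
n=\lambda_n^2b_n^2,\qquad b_{n+1}\le b_n\sqrt{1+1/n}.
\end{equation}
The tail of $\mu$ and its estimator are
\[
T(t)=\mu((t,\infty)),\qquad T_n^w(t)=\frac1n\sum_{i=1}^nW_i\ind\{X_i>t\}.
\]
For a tail function $H$ put $H^{-1}(u)=\inf\{t:H(t)\le u\}$ and $\gamma_p(H^{-1})=p^{-1}\int_0^pH^{-1}(u)\,du$. Expected Shortfall is $\gamma=\gamma_p(T^{-1})$, and we study the scaled error
\[
Z_n=b_n\bigl(\gamma_p((T_n^w)^{-1})-\gamma\bigr).
\]

\subsection{Empirical processes}
Write $\nu_n(f)=n^{-1}\sum_{i\le n}f(X_i,W_i)$ and $G_n(f)=b_n(\nu_n(f)-\E f)$. For non-zero $f\ge0$ in $L_2$ and $x>0$, Chernoff's bound and the inequality $e^{-s}\le1-s+s^2/2$, $s\ge0$, give the well-known estimate (see \cite{Maurer})
\begin{equation}\label{eq:onesided}
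\Prob(G_n(f)\le-x)\le\exp\Bigl\{-\frac{\lambda_n^2x^2}{2\norm f^2}\Bigr\}.
\end{equation}
Applying it to $f\wedge M$ with $M$ large shows that $\Prob(\nu_n(f)\le a)$ is exponentially small in $n$ whenever $f\ge0$ and $\E f>a$. In particular the event $\{Z_n=-\infty\}=\{\nu_n(W)<p\}$ plays no role on our scales.

Consider a family $\{f_t\}$ indexed by an interval, with $0\le f_t\le F\le c$ for a function $F$ and a constant $c$. Suppose that it is pointwise continuous in $t$, and either non-decreasing or non-increasing in $t$. Let $S=n\sup_t|\nu_n(f_t)-\E f_t|$. The subgraphs are linearly ordered, so they form a VC class of index at most $2$, and $\E S\le C\sqrt n\norm F$ by \cite[Theorems 2.6.7 and 2.14.1]{vdVW}. Talagrand's inequality \cite[Theorem 3]{Massart} states that
\[
\Prob\bigl(S>C(\E S+\norm F\sqrt{nx}+cx)\bigr)\le e^{-x},\qquad x>0.
\]
In both bounds $C$ is universal. With $x=K^2\lambda_n^2$ they give the following.

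\begin{theorem}[cf.\ \cite{Massart,vdVW}]\label{thm:max}
There is a universal constant $C_0$ such that, for every such family, every $K\ge1$ and every $n$ with $\lambda_n\ge1$,
\[
\Prob\Bigl(\sup_t|G_n(f_t)|>C_0\bigl(K\norm F+K^2c/b_n\bigr)\Bigr)\le e^{-K^2\lambda_n^2}.
\]
\end{theorem}

\subsection{Large deviations}
Every large deviation principle (LDP) below has speed $\lambda_n^{-2}$, meaning that it concerns $\lambda_n^{-2}\log\Prob(\cdot)$. Rate functions are required to have compact level sets. Events $\Omega_n$ are called \emph{negligible} if $\lambda_n^{-2}\log\Prob(\Omega_n)\to-\infty$. Random variables $R_n$ are negligible if the events $\{|R_n|>\epsilon\}$ are negligible for each $\epsilon>0$.

If $\sigma=0$, then $z^2/(2\sigma^2)$ means $0$ for $z=0$ and $\infty$ otherwise. Suppose that $I$ has this form on each half-line, possibly with different values of $\sigma$. Then $\{Z_n\}$ satisfies the LDP with rate function $I$ if and only if, for every $z>0$,
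\begin{equation}\label{eq:tails}
\lambda_n^{-2}\log\Prob(Z_n\le-z)\to-I(-z),\qquad
\lambda_n^{-2}\log\Prob(Z_n\ge z)\to-I(z).
\end{equation}

We use the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} in the following form. If random vectors $Y_n$ satisfy $\lambda_n^{-2}\log\E\exp\{\lambda_n^2\theta\cdot Y_n\}\to\Lambda(\theta)$ for all $\theta$, with $\Lambda$ finite and differentiable, then they satisfy the LDP with rate function $\Lambda^*(x)=\sup_\theta\{\theta\cdot x-\Lambda(\theta)\}$. For example, if $f_n\to f$ in $L_2$ and $|f_n|\le Cb_n$, then Taylor's formula and uniform integrability give
\begin{equation}\label{eq:mgf}
b_n^2\log\E\exp\{(f_n-\E f_n)/b_n\}\to\tfrac12\Var(f).
\end{equation}
Applied to $\theta f_n$, this shows that $\{G_n(f_n)\}$ satisfies the LDP with rate function $z^2/(2\Var f)$.

Some lower bounds will come from a change of measure. Let $\tilde\nu$ be a law depending on $n$, and let $\tilde\Prob$ and $\tilde\E$ refer to independent samples from $\tilde\nu$. If $\Omega_n$ depends on the first $n$ samples and $\tilde\Prob(\Omega_n)\to1$, then
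\begin{equation}\label{eq:entropy}
\liminf_n\lambda_n^{-2}\log\Prob(\Omega_n)\ge-\limsup_nb_n^2\re(\tilde\nu\mid\nu),
\end{equation}
where $\re$ is relative entropy. This follows, also along subsequences, from the standard inequality $\tilde\Prob(\Omega_n)\log(1/\Prob(\Omega_n))\le n\re(\tilde\nu\mid\nu)+\log2$.

\section{Moderate deviations for a truncated weighted empirical process}\label{sec:emp}
For $t\in\R$ define
\[
g_t=p^{-1}W(X-t)^+,\qquad \Phi_n(t)=t+\nu_n(g_t),\qquad \psi(t)=t+\E g_t-\gamma .
\]
If $H$ is the tail of a finite measure $m$, then $\int(x-t)^+m(dx)=\int_0^\infty(H^{-1}(u)-t)^+du$. Hence $t+p^{-1}\int(x-t)^+m(dx)\ge\gamma_p(H^{-1})$, with equality at $t=H^{-1}(p)$, or in the limit $t\to-\infty$ if $H^{-1}(p)=-\infty$. This is the formula of \cite{RU}. It gives $\min\psi=0$ and
\begin{equation}\label{eq:RU}
Z_n=b_n\bigl(\inf_t\Phi_n(t)-\gamma\bigr)=\inf_t\{b_n\psi(t)+G_n(g_t)\}.
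\end{equation}
The functions $\psi$ and $\Phi_n$ are convex, with right derivatives $1-T/p$ and $1-T_n^w/p$. The zero set of $\psi$ is the compact interval of quantiles
\[
Q=[v_-,v_+],\qquad v_-=T^{-1}(p),\qquad v_+=\inf\{t:T(t)<p\}.
\]
If $v_-<v_+$, then $\mu((v_-,v_+))=0$ and $\mu([v_+,\infty))=p$, so that almost surely
\begin{equation}\label{eq:affine}
g_t=g_{v_+}+p^{-1}(v_+-t)W\ind\{X\ge v_+\},\qquad t\in Q.
\end{equation}

In the rest of this section we assume that $g_{v_-}\in L_2$. Put
\[
\sigma^2(t)=\Var(g_t),\qquad \smin=\min_{t\in Q}\sigma(t),\qquad\smax=\max_{t\in Q}\sigma(t).
\]
The minimum is attained at a unique point $v_*\in Q$. Indeed, if $v_-<v_+$, then $W\ind\{X\ge v_+\}$ is not constant because $\mu(\R)>p$, so $\sigma^2$ is strictly convex on $Q$.

Fix $\Gamma\in L_2$ with $\Gamma\ge g_{v_-}$. Except in the proof of Theorem \ref{thm:trunc}, we take $\Gamma=g_{v_-}$. Let
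\[
e_n=\E[\Gamma^2\ind\{\Gamma>\sqrt{b_n}\}],\qquad c_n=\max\{\sqrt{b_n},\,b_ne_n^{1/4}\},\qquad B_n=\{\Gamma\le c_n\}.
\]
Since $e_n\to0$, Markov's inequality gives
\begin{equation}\label{eq:trunc}
c_n\to\infty,\qquad c_n=o(b_n),\qquad b_n^2\nu(B_n^c)\to0,\qquad \beta_n:=b_n\E[\Gamma\ind_{B_n^c}]\to0 .
\end{equation}
For $t\ge v_-$, the contributions of the moderate and the large samples are
\[
L_n(t)=G_n(g_t\ind_{B_n}),\qquad J_n(t)=b_n\nu_n(g_t\ind_{B_n^c}).
\]
Both are affine on $Q$, and $J_n$ is non-negative and non-increasing. The first lemma gives the moderate deviations of $L_n$ and shows that they do not change if a number of large samples is prescribed.

\begin{lemma}\label{lem:cond}
Let $A_n\subset B_n^c$ be measurable and let $k_n=O(\lambda_n^2)$ be non-negative integers. Let $\Omega_n$ be the event that exactly $k_n$ of the first $n$ samples lie in $A_n$. Suppose that $\Prob(\Omega_n)>0$, and put $\Prob_n=\Prob(\cdot\mid\Omega_n)$.
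\begin{itemize}
\item[(i)] For $t\in Q$, $\{L_n(t)\}$ satisfies under $\Prob_n$ the LDP with rate function $z^2/(2\sigma^2(t))$.
\item[(ii)] If $\smin>0$ and $a\colon Q\to(0,\infty)$ is affine, then
\[
\liminf_n\lambda_n^{-2}\log\Prob_n(L_n>a\text{ on }Q)\ge-\max_{t\in Q}\frac{a(t)^2}{2\sigma^2(t)}.
\]
\end{itemize}
The same holds along subsequences. The choice $A_n=\emptyset$, $k_n=0$ gives $\Prob_n=\Prob$.
\end{lemma}
\begin{proof}
Let $f=\theta_1g_{v_-}+\theta_2g_{v_+}$ and $f_n=f\ind_{B_n}$. Put $m_n=\E e^{f_n/b_n}-1=O(1/b_n)$ and $\pi_n=\nu(A_n)=o(b_n^{-2})$. Since $f_n$ vanishes on $A_n$,
\begin{align*}
\lambda_n^{-2}\log\E\bigl[e^{\lambda_n^2G_n(f_n)}\mid\Omega_n\bigr]
&=\Bigl(b_n^2-\frac{k_n}{\lambda_n^2}\Bigr)\log\Bigl(1+\frac{m_n}{1-\pi_n}\Bigr)-b_n\E f_n\\
&=b_n^2\log(1+m_n)-b_n\E f_n+o(1).
\end{align*}
By \eqref{eq:mgf} this tends to $\Lambda(\theta)=\Var(f)/2$. So $(L_n(v_-),L_n(v_+))$ satisfies under $\Prob_n$ the LDP with rate function $\Lambda^*$. By \eqref{eq:affine} we may take for $f$ any multiple of $g_t$, $t\in Q$, which gives (i).

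For (ii), let $\rho=\max_Qa/\sigma$ be attained at $t_0$, and put $\xi=\rho g_{t_0}/\sigma(t_0)$. The function $\rho\sigma-a$ attains its minimum over $Q$, which is zero, at $t_0$. Its tangent line at $t_0$ is therefore non-negative on $Q$. This says that $\Cov(\xi,g_t)\ge a(t)$ on $Q$, an inequality that is trivial if $Q$ is a point. For $r>1$ the point $x=r(\Cov(\xi,g_{v_-}),\Cov(\xi,g_{v_+}))$ thus lies in the open set $\{x_1>a(v_-),\,x_2>a(v_+)\}$. By the Cauchy--Schwarz inequality, $\Lambda^*(x)\le r^2\rho^2/2$. Apply the LDP lower bound and let $r\downarrow1$.
\end{proof}

The second lemma shows that points to the right of $Q$ contribute nothing further.

\begin{lemma}\label{lem:right}
The variables $R_n^+=\sup_{t\ge v_+}\{L_n(v_+)-L_n(t)-b_n\psi(t)/2\}\ge0$ are negligible.
\end{lemma}
\begin{proof}
Fix $K\ge1$ and $\delta>0$. Apply Theorem \ref{thm:max} to $f_t=(g_{v_+}-g_t)\ind_{B_n}\le c_n$, once on $[v_+,v_++\delta]$ and once on $[v_+,\infty)$. Outside an event of probability at most $2e^{-K^2\lambda_n^2}$, the difference $L_n(v_+)-L_n(t)$ is at most $C_0K\norm{g_{v_+}-g_{v_++\delta}}+o(1)$ on the first interval, and at most $C_0K\norm\Gamma+o(1)$ on the second. For $t\ge v_++\delta$ we have $b_n\psi(t)\ge b_n\psi(v_++\delta)\to\infty$. So for large $n$ the first bound is a bound on $R_n^+$. Finally, $\norm{g_{v_+}-g_{v_++\delta}}\to0$ as $\delta\to0$, and $K$ is arbitrary.
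\end{proof}

\section{Moderate deviations for importance sampling estimators of Expected Shortfall}\label{sec:ES}
Two more definitions are needed to state the conditions. For $t\le v_-$ let
\[
D_t=g_t-g_{v_-}=\frac1p\int_t^{v_-}W\ind\{X>s\}\,ds .
\]
If $t<v_-$, then $\E D_t=v_--t+\psi(t)>v_--t$. So there is a unique $y_t>0$ with $\E[D_t\wedge y_t]=v_--t$, and we put
\[
\kappa(t)=\E[(D_t\wedge y_t)^2].
\]
Next, suppose that $g_{v_-}\in L_2$ and let $\epsilon>0$. If $v_*=v_+$, as is the case when the quantile is unique, let $t_n(\epsilon)$ be the solution of
\[
\psi(t)=\epsilon/b_n,\qquad t>v_+ .
\]
If $v_*<v_+$, let $t_n(\epsilon)=v_*$. In both cases $t_n(\epsilon)\ge v_*$ and $t_n(\epsilon)\to v_*$. The conditions are as follows.
\begin{itemize}
\item The weighted excess over the quantile has a second moment,
\begin{equation}\label{C1}
\E[g_{v_-}^2]<\infty.\tag{C1}
\end{equation}
\item The truncated increments to the left of the quantile are small,
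\begin{equation}\label{C2}
\lim_{t\uparrow v_-}\kappa(t)=0.\tag{C2}
\end{equation}
\item Large weighted excesses over $t_n(\epsilon)$ are rare: for every $\epsilon>0$,
\begin{equation}\label{C3}
\lim_{n\to\infty}\ \sup_{1\le u\le\lambda_n^2}\frac1u\log\bigl(b_n^2\,\Prob(g_{t_n(\epsilon)}>ub_n)\bigr)=-\infty.\tag{C3}
\end{equation}
\end{itemize}

Condition \eqref{C2} is mild. To verify it one can use the formula
\begin{equation}\label{eq:kappa}
\kappa(t)=\min\{\E f^2:\ 0\le f\le D_t,\ \E f=v_--t\},
\end{equation}
which holds because, with $f_0=D_t\wedge y_t$, every admissible $f$ satisfies $f^2-f_0^2\ge2f_0(f-f_0)\ge2y_t(f-f_0)$. Let $U=W\ind\{X\ge v_-\}$, so that $\E U\ge p$ and $D_t\ge(v_--t)U/p$. If some $U'\in L_2$ satisfies $0\le U'\le U$ and $\E U'\ge p$, then $f=(v_--t)U'/\E U'$ is admissible and \eqref{C2} follows. Thus \eqref{C2} holds in each of the cases
\begin{equation}\label{eq:auto}
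U\in L_2;\qquad\mu([v_-,\infty))>p;\qquad v_-<v_+\text{ and \eqref{C1} holds}.
\end{equation}
Take $U'=U$, $U'=U\wedge M$ with $M$ large, and $U'=W\ind\{X\ge v_+\}$, respectively.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{itemize}
\item[(a)] If \eqref{C1} fails, then $\{Z_n\}$ does not satisfy the LDP with any rate function.
\item[(b)] If \eqref{C1} holds, then $\{Z_n\}$ satisfies the LDP in $\R$ with speed $\lambda_n^{-2}$ and rate function
\[
I_p^w(z)=\begin{cases}z^2/(2\smax^2),&z\le0,\\ z^2/(2\smin^2),&z\ge0,\end{cases}
\]
if and only if \eqref{C2} and \eqref{C3} hold.
\end{itemize}
\end{theorem}

\begin{remark}
If the quantile is unique and $W=w(X)$, then $\smin^2=\smax^2$ is the variance $\sigma_p^2(w)$ of \cite{Nyquist}, and the LDP in (b) is the conclusion of Theorem 4.3 there. If $v_-<v_+$, as can happen for discrete losses, then $\smin<\smax$. Underestimation is then exponentially more likely than overestimation.
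\end{remark}

The proof works directly with the minimization in \eqref{eq:RU}. The gain from minimizing to the left of $Q$ is
\[
R_n^-=b_n\sup_{t\le v_-}\{\Phi_n(v_-)-\Phi_n(t)\}=b_n\sup_{t\le v_-}\{v_--t-\nu_n(D_t)\}\ge0 .
\]
Under \eqref{C1} we have $G_n(g_t)\ge L_n(t)+J_n(t)-\beta_n$ for $t\ge v_-$, and therefore
\begin{equation}\label{eq:key}
Z_n\ge\inf_{t\ge v_-}\bigl\{L_n(t\wedge v_+)+J_n(t)+\tfrac12b_n\psi(t)\bigr\}-R_n^--R_n^+-\beta_n .
\end{equation}
This is our lower bound, and \eqref{C2} serves to control $R_n^-$. For an upper bound we evaluate \eqref{eq:RU} at $t_n(\epsilon)$. Doing so costs at most $\epsilon$ and discards all samples below $t_n(\epsilon)$, however large their weights. For necessity, we show that a failure of \eqref{C2} or \eqref{C3} allows $Z_n$ to be shifted by a fixed amount at a bounded cost, on top of an arbitrary Gaussian deviation. A quadratic rate function does not permit this. The steps are contained in four lemmas, proved in Section \ref{sec:aux}.

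\begin{lemma}\label{lem:left}
If \eqref{C2} holds, then $R_n^-$ is negligible.
\end{lemma}

\begin{lemma}\label{lem:upper}
If \eqref{C1} and \eqref{C3} hold, then for every $z>0$,
\[
\limsup_n\lambda_n^{-2}\log\Prob(Z_n\ge z)\le-I_p^w(z).
\]
\end{lemma}

\begin{lemma}\label{lem:necLower}
If \eqref{C1} fails, then $\lambda_n^{-2}\log\Prob(Z_n\le-z)\to0$ for every $z>0$. If \eqref{C1} holds and \eqref{C2} fails, then for some $z>0$,
\[
\limsup_n\lambda_n^{-2}\log\Prob(Z_n\le-z)>-I_p^w(-z).
\]
\end{lemma}

\begin{lemma}\label{lem:necUpper}
If \eqref{C1} and \eqref{C2} hold and \eqref{C3} fails, then for some $z>0$,
\[
\limsup_n\lambda_n^{-2}\log\Prob(Z_n\ge z)>-I_p^w(z).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
A rate function tends to infinity at $-\infty$, so (a) follows from Lemma \ref{lem:necLower}. Necessity in (b) follows from Lemmas \ref{lem:necLower} and \ref{lem:necUpper}. For sufficiency we verify \eqref{eq:tails}. Let $z>0$.

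Choose $t\in Q$ with $\sigma(t)=\smax$, and apply Lemma \ref{lem:cond}(i) with $A_n=B_n^c$ and $k_n=0$. By \eqref{eq:trunc}, $\Prob(\Omega_n)=e^{-o(\lambda_n^2)}$. On $\Omega_n$ we have $Z_n\le G_n(g_t)\le L_n(t)$. Hence, using only \eqref{C1},
\begin{equation}\label{eq:b1}
\liminf_n\lambda_n^{-2}\log\Prob(Z_n\le-z)\ge-I_p^w(-z).
\end{equation}

By \eqref{eq:key} and Lemmas \ref{lem:right} and \ref{lem:left},
\begin{equation}\label{eq:lower}
Z_n\ge\min_{t\in Q}L_n(t)-R_n,\qquad\text{with $R_n$ negligible.}
\end{equation}
The minimum equals $L_n(v_-)\wedge L_n(v_+)$. A union bound and Lemma \ref{lem:cond}(i), without conditioning, give
\begin{equation}\label{eq:b2}
\limsup_n\lambda_n^{-2}\log\Prob(Z_n\le-z)\le-I_p^w(-z).
\end{equation}
Likewise, \eqref{eq:lower} and Lemma \ref{lem:cond}(ii), with $a\equiv z+\epsilon$ and $\epsilon\downarrow0$, give
\begin{equation}\label{eq:b3}
\liminf_n\lambda_n^{-2}\log\Prob(Z_n\ge z)\ge-I_p^w(z),
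\end{equation}
which is trivial if $\smin=0$. The remaining bound is Lemma \ref{lem:upper}.
\end{proof}

When the weights are well behaved near the quantile, the criterion takes the form known for sums.

\begin{corollary}\label{cor:ledoux}
Suppose that $A=\sup_{m\le n}b_m/b_n<\infty$. Suppose also that, for some $\alpha,\eta>0$, the variable $W_0=W\ind\{v_+\le X\le v_++\eta\}$ satisfies $\E e^{\alpha W_0}<\infty$. If \eqref{C1} holds, then $\{Z_n\}$ satisfies the LDP with rate function $I_p^w$ if and only if
\begin{equation}\label{eq:ledoux}
\lim_n\lambda_n^{-2}\log\bigl(n\Prob(g_{v_-}>\lambda_n\sqrt n)\bigr)=-\infty .
\end{equation}
\end{corollary}
\begin{proof}
Write $g=g_{v_-}$. If $v_-=v_+$, then $U\le W_0+pg/\eta\in L_2$. So \eqref{C2} holds in all cases by \eqref{eq:auto}, and we must show that \eqref{C3} and \eqref{eq:ledoux} are equivalent.

There is $C\ge1$ such that $g\le C(g_t+W_0)$ almost surely for $v_-\le t\le v_++\eta/2$. With $u=\lambda_n^2/(2C)$ and $n$ large,
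\[
n\Prob(g>\lambda_n\sqrt n)\le\lambda_n^2b_n^2\,\Prob(g_{t_n(1)}>ub_n)+\lambda_n^2b_n^2e^{-\alpha ub_n}\E e^{\alpha W_0}.
\]
Hence \eqref{C3} implies \eqref{eq:ledoux}.

Conversely, assume \eqref{eq:ledoux}. Given $1\le u\le\lambda_n^2$, let $m$ be the largest integer with $\lambda_m\sqrt m\le ub_n$. Then $m\le n$, and $m\to\infty$ uniformly in $u$. Put $\rho=b_n/b_m\ge1/A$. Since $ub_n<(m+1)/b_{m+1}\le2A\lambda_m^2b_m$, we have $\lambda_m^2\ge u\rho/(2A)$. For any $K>0$ and large $n$, \eqref{eq:ledoux} at the index $m$ gives
\[
b_n^2\Prob(g>ub_n)\le\frac{b_n^2}me^{-2A(K+2)\lambda_m^2}\le\rho^2e^{-(K+2)u\rho}\le e^{-Ku/A}.
\]
As $g_{t_n(\epsilon)}\le g$, this proves \eqref{C3}.
\end{proof}

For instance, in the setting of the corollary, if $\Prob(g_{v_-}>y)=y^{-r+o(1)}$ with $r>2$, the LDP with rate function $I_p^w$ holds exactly when $\lambda_n^2=o(\log n)$. If $-\log\Prob(g_{v_-}>y)$ is of order $y^r$ with $0<r<1$, it holds exactly when $\lambda_n=o(n^{r/(4-2r)})$.

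\begin{remark}\label{rem:pareto}
The hypotheses of \cite[Theorem 4.3]{Nyquist} imply those of Corollary \ref{cor:ledoux}. In particular, the growth condition there gives $\lambda_{mk}\le C\sqrt k\lambda_m$, and $k=\lceil n/m\rceil$ yields $b_m\le\sqrt2Cb_n$. They do not imply \eqref{eq:ledoux}, which is thus exactly the missing condition.

To see this, let $W=1$, $T(x)=x^{-3}$ for $x\ge1$, and $\lambda_n=n^{1/4}$. The second moment is finite and the density at $T^{-1}(q)$ is $3q^{4/3}$. The two decay conditions (A2) and (A4) of \cite{Nyquist} read $q^2=o(q^{4/3})$ and $q^3=o(q^{8/3})$ as $q\to0$, and they hold. But for $np\ge1$ the estimator is at least $X_1/(np)$. Hence $\Prob(Z_n\ge1)\ge cn^{-3}$ for some $c>0$ and all large $n$, and $\lambda_n^{-2}\log\Prob(Z_n\ge1)\to0$. The gap is in the proof of Lemma 4.6 there, where the delta method is applied to integration over a half-line. That map is not continuous in the supremum norm.
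\end{remark}

The next example shows that \eqref{C3} cannot in general be replaced by \eqref{eq:ledoux}, and that \eqref{C2} cannot be omitted.

\begin{example}\label{ex:poly}
Let $\mu$ be uniform on $[-1,1]$ and let $p=1/2$, so that $Q=\{0\}$ and $\psi(t)=t^2/2$ for $|t|\le1$. Draw $X$ from the density proportional to $x^2$ on $(0,1]$ and to $|x|^r$ on $[-1,0)$, where $r\ge0$. Let $W$ be the likelihood ratio, which has infinite variance. We claim that the LDP with rate function $I_p^w$ holds \emph{on every scale if $r<5$, and on no scale if $r\ge5$.}

For a constant $c$ we have $g_0=cX^{-1}\ind\{X>0\}$. So $\Prob(g_0>y)$ is of order $y^{-3}$ and \eqref{C1} holds. Also $t_n(\epsilon)=\sqrt{2\epsilon/b_n}$ for large $n$, so $g_{t_n(\epsilon)}\le c/t_n(\epsilon)=o(b_n)$. The probability in \eqref{C3} is therefore eventually zero, whatever the scale.

It remains to examine $\kappa(-\delta)$ as $\delta\downarrow0$. If $r<5$, choose $s\in(0,1)$ with $2s>r-3$, and let
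\[
f=D_{-\delta}\bigl(\delta^s\ind\{-\delta<X<-\delta/2\}+\ind\{X>\delta^{1+s}/8\}\bigr).
\]
Then $\E f=\delta^{2+s}/8+\delta(1-\delta^{1+s}/8)=\delta$ and $\E f^2=O(\delta^{2s+3-r}+\delta^{1-s})$. By \eqref{eq:kappa}, \eqref{C2} holds. If $r\ge5$, every $f$ admissible in \eqref{eq:kappa} satisfies
\[
\delta=\E f\le\delta(1-\delta^2)+\norm f\,\Prob(-\delta<X\le\delta^2)^{1/2}\le\delta-\delta^3+C\delta^3\norm f .
\]
Hence $\kappa(-\delta)\ge C^{-2}$ and \eqref{C2} fails. This proves the claim.

By contrast, for every $r$ the linearization $G_n(g_0)$ exceeds $1$ with probability at least of order $n^{-3}$. It violates this LDP whenever $\lambda_n^2/\log n\to\infty$.
\end{example}

Finally, the restriction on the scale can be removed by modifying the estimator. Let $\hat Z_n$ be defined as $Z_n$, with the same centering $\gamma$ but with the weights
\[
\hat W_i=\min\Bigl\{W_i,\frac{b_n}{1+X_i^+}\Bigr\}.
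\]
These depend only on the sample and on the chosen scale.

\begin{theorem}\label{thm:trunc}
If $\E[W^2(1+X^+)^2\ind\{X\ge v_-\}]<\infty$, then for every scale $\{\lambda_n\}$ the sequence $\{\hat Z_n\}$ satisfies the LDP with rate function $I_p^w$.
\end{theorem}
\begin{proof}
A hat marks quantities formed with $\hat W$. In Section \ref{sec:emp} take $\Gamma=CW(1+X^+)\ind\{X\ge v_-\}$ with $C=(1+|v_-|)/p$. Then $\Gamma\ge g_{v_-}$ and $\Gamma\ge U$. Once $c_n\le b_n$, we have $U\ind_{B_n}\le\hat U\le U$ and
\[
g_t\ind_{B_n}\le\hat g_t\le\min\{g_t,Cb_n\},\qquad t\ge v_- .
\]
Since $\hat Z_n\le Z_n$, the bound \eqref{eq:b1} holds for $\hat Z_n$. Since $\hat Z_n\le G_n(\hat g_{v_*})$, the bound of Lemma \ref{lem:upper} holds for $\hat Z_n$ by \eqref{eq:mgf}. As in \eqref{eq:key},
\[
\hat Z_n\ge\min_{t\in Q}L_n(t)-\hat R_n^--R_n^+-\beta_n .
\]
So \eqref{eq:b2} and \eqref{eq:b3} hold for $\hat Z_n$ as well, provided that $\hat R_n^-$ is negligible.

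Fix $\delta>0$. As $T(v_--\delta)>p$, there is a constant $M$ for which the variable $\min\{W,M/(1+X^+)\}\ind\{X>v_--\delta\}$ has mean greater than $p$. Hence $\hat T_n^w(v_--\delta)>p$ outside a negligible event. In that case $\hat\Phi_n$ decreases on $(-\infty,v_--\delta]$, and
\[
\hat R_n^-\le\frac{\delta b_n}p\bigl(p-\nu_n(\hat U)\bigr)^+\le\frac\delta p\bigl(\beta_n-G_n(\hat U)\bigr)^+ .
\]
By \eqref{eq:onesided}, $\limsup_n\lambda_n^{-2}\log\Prob(\hat R_n^->\epsilon)\le-p^2\epsilon^2/(2\delta^2\norm U^2)$. Let $\delta\to0$.
\end{proof}

\section{Proof of auxiliary results}\label{sec:aux}
The difficulty in Lemma \ref{lem:left} is that \eqref{C2} concerns one $t$ at a time and supplies no square integrable envelope. We construct an envelope by first thinning the weights, so as to move the quantile about as far to the left as a moderate deviation can move it.

\begin{proof}[Proof of Lemma \ref{lem:left}]
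Write $v=v_-$. Fix $K\ge1$ and $\epsilon>0$, and choose $t_0<v$ such that $\kappa\le\epsilon^2$ on $[t_0,v)$. For any function $h$ with values in $[0,1]$, the bound $D_t\ge D_t\wedge y_t$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:thin}
\E[(1-h)D_t]\ge v-t-\epsilon\norm h,\qquad t_0\le t\le v .
\end{equation}
Let $S_n$ be the set of $t\le v$ for which some such $h$ satisfies
\begin{equation}\label{eq:Sn}
\norm h\le K/b_n,\qquad\E[(1-h)W\ind\{X>t\}]\le p .
\end{equation}
This set is an interval, and it contains $v$ because $T(v)\le p$. We have $T(t_0)>p$, and $\E[hW]\le M\norm h+\E(W-M)^+$ for every $M$. Hence $t_0\notin S_n$ for large $n$. For such $n$, choose $s\in S_n$ with $s'=s-b_n^{-2}\notin S_n$. Then $s>t_0$.

First we dispose of the points $t<s$. Let $Y=W\ind\{X>s'\}\ge U$. As $y$ runs over $(0,\infty)$, the norm of $h_1=(Y\wedge y)/y$ decreases continuously from $\Prob(Y>0)^{1/2}\ge\Prob(U>0)^{1/2}>0$ to $0$. For large $n$ we can therefore choose $y$ with $\norm{h_1}=K/b_n$. Since $Y\wedge y=(1-h_1)Y+yh_1^2$ and $s'\notin S_n$,
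\[
\E[Y\wedge y]>p+y\norm{h_1}^2=p+K\norm{Y\wedge y}/b_n .
\]
By \eqref{eq:onesided}, $\Prob(T_n^w(s')\le p)\le e^{-K^2\lambda_n^2/2}$. If $T_n^w(s')>p$, then $\Phi_n$ decreases on $(-\infty,s']$. Its slope never exceeds $1$, so in that case
\begin{equation}\label{eq:farleft}
\Phi_n(t)\ge\Phi_n(s)-b_n^{-2},\qquad t\le s .
\end{equation}

Next we construct the envelope on $[s,v]$. Let $h$ satisfy \eqref{eq:Sn} at $s$, and hence at every point of $[s,v]$. Put
\[
F=(1-h)D_s,\qquad c=\epsilon b_n/K,\qquad h_2=(F\wedge c)/c .
\]
Integrating \eqref{eq:Sn} over $[s,v]$ gives $\E F\le v-s$. Apply \eqref{eq:thin} at $s$ to the function $1-(1-h)(1-h_2)\le h+h_2$. This gives $\E[(1-h_2)F]\ge v-s-\epsilon(\norm h+\norm{h_2})$, and therefore
\[
\E[h_2F]\le\epsilon\bigl(K/b_n+\norm{h_2}\bigr).
\]
Let $N=\E[F(F\wedge c)]^{1/2}$, which is finite and at least $\norm{F\wedge c}$. Multiplying the last display by $c$ yields $N^2\le\epsilon^2+\epsilon N$, so $N\le2\epsilon$. Consequently
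\begin{equation}\label{eq:env}
\norm{F\wedge c}\le2\epsilon,\qquad\E(F-c)^+\le N^2/c\le4\epsilon K/b_n .
\end{equation}

Finally, let $f_t=((1-h)D_t)\wedge c$ for $s\le t\le v$. This family is continuous and non-increasing in $t$, with envelope $F\wedge c$. By \eqref{eq:thin} and \eqref{eq:env},
\[
\E f_t\ge\E[(1-h)D_t]-\E(F-c)^+\ge v-t-5\epsilon K/b_n .
\]
As $D_t\ge f_t$, it follows that $b_n(v-t-\nu_n(D_t))\le5\epsilon K-G_n(f_t)$. By Theorem \ref{thm:max}, $\sup_t|G_n(f_t)|\le3C_0\epsilon K$ outside an event of probability at most $e^{-K^2\lambda_n^2}$. Together with \eqref{eq:farleft} this gives, for large $n$,
\[
\Prob\bigl(R_n^->(5+3C_0)\epsilon K+b_n^{-1}\bigr)\le2e^{-K^2\lambda_n^2/2}.
\]
Here $K$ can be taken arbitrarily large and then $\epsilon$ arbitrarily small.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:upper}]
Fix $0<\epsilon<z/2$ and write $g_{t_n(\epsilon)}=f_n+b_n\zeta$, where
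\[
f_n=g_{t_n(\epsilon)}\ind\{g_{t_n(\epsilon)}\le b_n\}.
\]
Let $\zeta_i$ be the value of $\zeta\ge0$ at the $i$th sample. By \eqref{eq:RU},
\[
Z_n\le\epsilon+G_n(f_n)+\lambda_n^{-2}\sum_{i\le n}\zeta_i .
\]
By dominated convergence $f_n\to g_{v_*}$ in $L_2$. So \eqref{eq:mgf} gives the LDP for $G_n(f_n)$ with rate function $z^2/(2\smin^2)$.

Let $\theta>0$. By \eqref{C3}, for large $n$ we have $\Prob(\zeta>u)\le b_n^{-2}e^{-2\theta u}$ for $1\le u\le\lambda_n^2$. This extends to $0\le u<1$, because $\zeta$ takes no values in $(0,1]$. Hence
\[
\E e^{\theta(\zeta\wedge\lambda_n^2)}=1+\int_0^{\lambda_n^2}\theta e^{\theta u}\Prob(\zeta>u)\,du\le1+b_n^{-2}.
\]
Separating the event that some $\zeta_i$ exceeds $\lambda_n^2$, and using Chernoff's bound otherwise, we obtain
\[
\Prob\Bigl(\sum_{i\le n}\zeta_i>\epsilon\lambda_n^2\Bigr)\le\lambda_n^2e^{-2\theta\lambda_n^2}+e^{(1-\theta\epsilon)\lambda_n^2}.
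\]
As $\theta$ is arbitrary, these events are negligible. The upper limit in the lemma is thus at most $-I_p^w(z-2\epsilon)$, and we let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:necLower}]
Write $g=g_{v_-}$, and suppose first that $\E g^2=\infty$. Fix $\eta>0$. For large $n$ choose $y$, depending on $n$, so that $f=g\wedge y$ satisfies $\norm f/y=\eta/b_n$. Then $y\to\infty$ and $\norm f\to\infty$, while $\E f\le\E g<\infty$. In particular $\Var f\sim\norm f^2$. Let
\[
\frac{d\tilde\nu}{d\nu}=\frac{y-f}{y-\E f},
\]
which is at most $2$ for large $n$. Relative entropy is bounded by the variance of the density, so
\[
b_n^2\re(\tilde\nu\mid\nu)\le\frac{b_n^2\Var f}{(y-\E f)^2}\to\eta^2 .
\]
Under $\tilde\nu$ we have $g=f$ almost surely, and $\tilde\E f=\E f-\Var(f)/(y-\E f)$. Thus under $\tilde\Prob$ the variable $G_n(g)$ has mean at most $-(1+o(1))\eta\norm f$ and variance at most $2\norm f^2/\lambda_n^2$. Since $Z_n\le G_n(g)$, Chebyshev's inequality gives $\tilde\Prob(Z_n\le-z)\to1$ for every $z$. The first assertion follows from \eqref{eq:entropy} on letting $\eta\to0$.

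Now suppose that \eqref{C1} holds and \eqref{C2} fails. By \eqref{eq:auto}, $v_-=v_+$, and we write $\sigma^2=\Var g$. There are $c>0$ and $t_j\uparrow v_-$ with $\kappa(t_j)\ge4c^2$. Suppressing the index $j$, put
\[
\delta=v_--t_j,\qquad y=y_{t_j},\qquad f=D_{t_j}\wedge y,\qquad h=f/y .
\]
Then $\E f=\delta$ and $4c^2\le\norm f^2\le y\delta$, so $y/\norm f\ge2c/\delta\to\infty$. Let $n=n_j$ be the least integer with $b_n\ge y/\norm f$, and write $b=b_n$. Then $n_j\to\infty$, and $b\sim y/\norm f$ by \eqref{eq:scale}. All limits below are as $j\to\infty$. We have
\begin{equation}\label{eq:orth}
b\norm h\to1,\qquad b\,\E h\to0,\qquad b\,\E[hg]\to0 .
\end{equation}
The second limit holds because $b\,\E h\sim\delta/\norm f$. The third follows from the first two and $\E[hg]\le M\E h+\norm h\norm{g\ind\{g>M\}}$.

Let $\theta=2/c$ and define
\[
\frac{d\tilde\nu}{d\nu}=\frac{(1-h)e^{-\theta g/b}}{N},\qquad N=\E[(1-h)e^{-\theta g/b}].
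\]
By \eqref{eq:orth}, $\E[h(1-e^{-\theta g/b})]\le\theta\E[hg]/b=o(b^{-2})$. Since $0\le g\in L_2$, dominated convergence then gives
\begin{align*}
N&=1-\E h-\theta b^{-1}\E g+\tfrac12\theta^2b^{-2}\E g^2+o(b^{-2}),\\
N\tilde\E g&=\E g-\theta b^{-1}\E g^2+o(b^{-1}),\\
N\tilde\E h&=\E h-b^{-2}+o(b^{-2}).
\end{align*}
Using $\E h=o(b^{-1})$, we deduce that
\begin{gather*}
\log N=-\E h-\theta b^{-1}\E g+\tfrac12\theta^2\sigma^2b^{-2}+o(b^{-2}),\\
b(\tilde\E g-\E g)\to-\theta\sigma^2,\qquad b^2(\tilde\E h-\E h)\to-1 .
\end{gather*}
As $\log(1-h)\le-h$,
\[
b^2\re(\tilde\nu\mid\nu)\le b^2\bigl(-\tilde\E h-\theta b^{-1}\tilde\E g-\log N\bigr)\to1+\tfrac12\theta^2\sigma^2 .
\]

Under $\tilde\nu$ we have $D_{t_j}=f$ almost surely. Evaluating \eqref{eq:RU} at $t_j$ therefore gives, $\tilde\Prob$-almost surely,
\[
Z_n\le G_n(g)+b(\nu_n(D_{t_j})-\delta)=G_n(g)+G_n(f).
\]
The two terms have $\tilde\Prob$-means $-\theta\sigma^2+o(1)$ and $-(1+o(1))\norm f$. Their variances are $O(\lambda_n^{-2})$ and $O(\lambda_n^{-2}\norm f^2)$. Since $\norm f\ge2c$, we get $\tilde\Prob(Z_n\le-z)\to1$ for $z=\theta\sigma^2+c$. By \eqref{eq:entropy}, along $\{n_j\}$,
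\[
\liminf\lambda_n^{-2}\log\Prob(Z_n\le-z)\ge-1-\tfrac12\theta^2\sigma^2 .
\]
On the other hand, $I_p^w(-z)\ge\theta c+\frac12\theta^2\sigma^2=2+\frac12\theta^2\sigma^2$, also when $\sigma=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:necUpper}]
Since \eqref{C3} fails, there are $\epsilon,K>0$ and, along a subsequence, numbers $u_n\in[1,\lambda_n^2]$ such that the sets $A_n=\{g_{t_n(\epsilon)}>u_nb_n\}$ satisfy
\[
\pi_n=\nu(A_n)\ge b_n^{-2}e^{-Ku_n}.
\]
We work along this subsequence. The variable $g_{v_*}\ge g_{t_n(\epsilon)}$ is then not essentially bounded, so $\smin>0$. For large $n$ we have $A_n\subset B_n^c$, and $n\pi_n=o(\lambda_n^2)$ by \eqref{eq:trunc}.

Let $k_n=\lceil\lambda_n^2/u_n\rceil$, so that $\lambda_n^2\le k_nu_n\le2\lambda_n^2$, and let $\Omega_n$ be as in Lemma \ref{lem:cond}. Since $n\pi_n/k_n\ge e^{-Ku_n}/2$, for large $n$ we have
\begin{equation}\label{eq:cost}
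\Prob(\Omega_n)\ge(n\pi_n/k_n)^{k_n}(1-\pi_n)^n\ge e^{-(2K+2)\lambda_n^2}.
\end{equation}
On $\Omega_n$, $J_n(t_n(\epsilon))\ge b_n^2k_nu_n/n\ge1$.

We claim that there is an affine $\ell\colon Q\to[0,1]$, not depending on $n$, such that $\ell(v_*)>0$ and, on $\Omega_n$,
\begin{equation}\label{eq:gain}
J_n(t)+\tfrac12b_n\psi(t)\ge\ell(t\wedge v_+),\qquad t\ge v_- .
\end{equation}
If $v_*=v_+$, take $\ell\equiv\min\{1,\epsilon/2\}$. Indeed, $J_n(t)\ge1$ for $t\le t_n(\epsilon)$, and $b_n\psi(t)\ge\epsilon$ for $t\ge t_n(\epsilon)$. If $v_*<v_+$, take $\ell(t)=(v_+-t)/(v_+-v_-)$. In this case \eqref{eq:gain} holds because $J_n$ is non-negative, is affine on $Q$, and satisfies $J_n(v_-)\ge1$.

By \eqref{eq:key}, \eqref{eq:gain} and Lemmas \ref{lem:right} and \ref{lem:left}, there are negligible variables $R_n$ such that
\[
Z_n\ge\min_{t\in Q}\{L_n(t)+\ell(t)\}-R_n\qquad\text{on }\Omega_n .
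\]
Put $c=\ell(v_*)/3$. For $z>1$ it follows that
\[
\Prob(Z_n\ge z)\ge\Prob(\Omega_n)\,\Prob_n(L_n>z+c-\ell\text{ on }Q)-\Prob(R_n>c).
\]
The set $\{t\in Q:\ell(t)\le2c\}$ is compact, possibly empty, and does not contain $v_*$. So $\sigma\ge(1+\eta)\smin$ on it, for some $\eta>0$. Consequently, for all large $z$,
\[
\max_{t\in Q}\frac{z+c-\ell(t)}{\sigma(t)}\le\frac{z-c}{\smin}.
\]
Lemma \ref{lem:cond}(ii) and \eqref{eq:cost} now give, along the subsequence,
\[
\liminf\lambda_n^{-2}\log\Prob(Z_n\ge z)\ge-(2K+2)-\frac{(z-c)^2}{2\smin^2}.
\]
For $z$ large enough the right-hand side exceeds $-z^2/(2\smin^2)=-I_p^w(z)$.
\end{proof}

\end{document}
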